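# Near-Optimal H∞ and Kalman Tracking of Exponentially Decaying Impulse Responses in Polylogarithmic Amortized Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The H∞ and Kalman filters that track $n$ drifting weights use order $n^2$ operations per sample, because drift destroys the shift structure behind fast least-squares algorithms. We show that this structure can be restored by random compression. We consider an impulse response that performs a random walk, with a variance profile that has an exponential tail of time constant $n$ and never falls faster than that tail. For every bounded input, without excitation or stationarity assumptions, a randomized algorithm predicts the output with no delay. Over $T\ge n$ samples, with polynomially bounded parameters, it uses $\mathrm{poly}(1/\varepsilon,\log T)$ amortized real-arithmetic operations per sample and storage nearly linear in $n$. With high probability, its mean-square error at every instant is within a factor $1+\varepsilon$ of the Kalman error, up to an inverse-polynomial additive term. A variant attains any prescribed H∞ level $\gamma$ with $\gamma^2\ge(1+\varepsilon)\max(1,\gamma_*^2)$, where $\gamma_*$ is the optimal level. The main tool is a spectral sparsification theorem for matrices with positive semidefinite displacement.

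## 1. INTRODUCTION

For constant weights, robust adaptive filtering is inexpensive, since the LMS algorithm is H∞ optimal [2]. Hassibi and Kailath [1] extended the H∞ formulation to time-varying weights by counting the increments of the weights as disturbances. Their filter, like the corresponding Kalman filter, propagates an $n\times n$ Riccati recursion. For long responses such as acoustic echo paths, this is prohibitive.

Fast least-squares algorithms avoid the Riccati recursion by exploiting low displacement rank [4, 5], and FFT methods reduce the cost further [6]. Drift raises the displacement rank at every step. Practical trackers therefore impose a diagonal covariance, in time or in frequency [8, 9], or use a special drift model that acts as exponential forgetting [10]. We know of no published subquadratic method that is guaranteed to be near-optimal for the random-walk model on arbitrary inputs.

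In this paper we show that near-optimal tracking costs only a polylogarithmic factor more than convolving the input with a known response. The algorithm is randomized, its cost is amortized, and it applies to every bounded input. The structural assumption is that the variance profile of the response fades exponentially and does not end abruptly. This is the situation used in [1] to motivate robustness, namely an FIR model with a small IIR tail. It is also the usual description of variations in a room response [11].

The main step is Theorem 3. It says that a covariance matrix with positive semidefinite displacement can be approximated in every direction by keeping a few random samples of its displacement. We then arrange the tracking problem so that this property survives the elimination of the past.

Several ingredients are borrowed. We use superfast Toeplitz-like arithmetic [12], the reproducing kernel thesis of Bonsall in Treil's vector form [13], and matrix concentration [14]. Averaging over shifts is familiar in the estimation of stationary covariances [15]; our matrices need not be stationary, and the error is relative. The organization of the algorithm draws on delay-free convolution [7], merge-and-reduce data structures [16] and sparsified Gaussian elimination [17]. The passage from least squares to H∞ is a form of the usual completion of squares [3].

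## 2. ROBUSTNESS AND FAST TRACKING

### 2.1. Problem Formulations

For $0\le i<T$ we observe a real input $u_i$ and an output

$$
d_i=s_i+v_i,\qquad s_i=\sum_{k=0}^{i}u_{i-k}\,x_i(k),\qquad x_{i+1}=x_i+\delta x_i. \tag{1}
$$

The initial response $x_0$, the increments $\delta x_i$ and the noise $v_i$ are unknown disturbances. Their energy up to time $i$ is

$$
E_i=W_i+\sum_{j<i}v_j^2,\qquad
W_i=\sum_{k\ge0}\frac1{\pi_k}\Big(\frac{x_0(k)^2}{\mu}+\sum_{j<i}\frac{\delta x_j(k)^2}{q}\Big),
$$

where $\mu,q>0$. Throughout, we assume that for some $n\ge1$ and $\Pi\ge1$ the profile satisfies

$$
\pi_0=1,\qquad \pi_{k+1}\ge\rho\,\pi_k,\qquad \pi_k\le\Pi\rho^k,\qquad \rho=e^{-1/n}. \tag{2}
$$

One example is $\pi_k=\rho^k$. Another is $\pi_k=\min(1,e^{1-k/n})$. In the second example, the energy of a disturbance confined to the first $n$ taps is that of [1, Problem 5]. Drifting FIR systems are thus among the admissible disturbances, but our benchmarks are the optimal filters for the model with its tail.

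A predictor computes $\hat s_i$ from $u_0,\dots,u_i$ and $d_0,\dots,d_{i-1}$. In the stochastic version of the model, the disturbances are independent zero-mean Gaussians with variances $\mu\pi_k$, $q\pi_k$ and $1$. The Kalman predictor then has error variance

$$
p_i=\max\{s_i^2:\ E_i\le1,\ d_0=\dots=d_{i-1}=0\}. \tag{3}
$$

**Definition 1 (H∞ Level).** A predictor attains level $\gamma$ for a given input if

$$
\sum_{j\le i}(s_j-\hat s_j)^2\le\gamma^2E_i
$$

for all disturbances and all $i<T$. We write $\gamma_*$ for the infimum of the attainable levels, allowing unlimited computation and advance knowledge of the input.

**Problem 1 (Fast Kalman Tracking).** Achieve a mean-square error close to $p_i$ at every instant, at polylogarithmic cost per sample.

**Problem 2 (Fast H∞ Tracking).** Attain a prescribed level close to $\max(1,\gamma_*)$, at polylogarithmic cost per sample.

### 2.2. Solutions

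Let $0<\varepsilon\le1$. Let $\kappa\ge3$ be any known upper bound for

$$
n,\quad T,\quad \Pi,\quad \sup_i|u_i|,\quad \mu^{\pm1},\quad q^{\pm1},\quad 1/\varepsilon .
$$

The notation $\tilde O$ hides a fixed power of $\log\kappa$. We count real arithmetic operations, square roots, comparisons and Gaussian samples at unit cost.

**Theorem 1 (Solution to Problem 1).** *Under (2), there is a randomized predictor, linear in the data $d$, with the following properties. Its first $i$ predictions take $\tilde O((i+n)\varepsilon^{-4})$ operations, and it stores $\tilde O(n\varepsilon^{-2})$ numbers. For every input bounded by $\kappa$, with probability at least $1-1/\kappa$,*

$$
\sum_{j<i}\frac{(d_j-\hat s_j)^2}{1+p_j}+\frac{(s_i-\hat s_i)^2}{p_i+1/\kappa}\ \le\ (1+\varepsilon)E_i \tag{4}
$$

*holds simultaneously for all disturbances and all $i<T$.*

Note that the exact Kalman predictor satisfies (4) with $\varepsilon$ and $1/\kappa$ replaced by zero. The variance of a linear function of the disturbances is its largest square at unit energy. Hence, for a fixed input and a successful choice of the random numbers, (4) gives

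$$
\mathbb E(s_i-\hat s_i)^2\le(1+\varepsilon)(p_i+1/\kappa)\qquad\text{for every }i<T.
$$

This bounds the excess error itself, which may be far smaller than the noise variance.

**Theorem 2 (Solution to Problem 2).** *Under (2), let the input be bounded by $\kappa$, and let $\gamma$ be given with $\gamma^2\ge(1+\varepsilon)\max(1,\gamma_*^2)$. There is a randomized predictor that attains level $\gamma$ with probability at least $1-1/\kappa$. Its first $i$ predictions take $\tilde O((i+n)\varepsilon^{-8})$ operations, and it stores $\tilde O(n\varepsilon^{-4})$ numbers.*

Note that, as with the Riccati filter, $\gamma$ is a design parameter. The a priori bound stated in [1, Theorem 5] cannot supply it without an excitation condition. Indeed, if $u_j=0$ for $j<t$ and $u_t=1$, then $\gamma_*^2\ge\mu+qt$, in the FIR model as well.

### 2.3. From Least Squares to H∞

**Proof of Theorem 2 from Theorem 1.** Put $\beta=1-\gamma^{-2}$, $\gamma_0^2=\gamma^2/(1+\varepsilon)$ and $\varepsilon'=\varepsilon^2/8$. Enlarge $\kappa$, if necessary, so that $1/\kappa\le\varepsilon'$.

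Let $p_i'$ be the variance (3) for the input $\sqrt\beta\,u$. To bound it, take any weight trajectory in the original model and set $v_j=-s_j$ for $j<i$. The data vanish, so every predictor with a finite level outputs zero up to time $i$. Since $\gamma_*\le\gamma_0\le\gamma$,

$$
s_i^2\le\gamma_0^2W_i+(\gamma_0^2-1)\sum_{j<i}s_j^2\le\gamma_0^2\Big(W_i+\beta\sum_{j<i}s_j^2\Big).
$$

Thus $p_i'\le\beta\gamma_0^2=(\gamma^2-1)/(1+\varepsilon)$. Together with $\gamma^2-1\ge\varepsilon$, this gives

$$
(1+\varepsilon')(1+p_i')\le\gamma^2,\qquad(1+\varepsilon')(p_i'+1/\kappa)\le\beta\gamma^2. \tag{5}
$$

Run the predictor of Theorem 1 with accuracy $\varepsilon'$ and input $\sqrt\beta\,u$. Call its output $\sqrt\beta\,\hat s_j$, and feed it the data $\sqrt\beta\,y_j$, where

$$
y_j=\hat s_j+(d_j-\hat s_j)/\beta .
$$

These data arise from the true weights and the noise $\sqrt\beta(y_j-s_j)$. Since (4) holds for all disturbances, (5) yields

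$$
\gamma^{-2}\beta\sum_{j<i}(y_j-\hat s_j)^2+\gamma^{-2}(s_i-\hat s_i)^2\le W_i+\beta\sum_{j<i}(y_j-s_j)^2 .
$$

The result now follows from the identity

$$
\beta(y_j-s_j)^2-\gamma^{-2}\beta(y_j-\hat s_j)^2=v_j^2-\gamma^{-2}(s_j-\hat s_j)^2.\qquad\blacksquare
$$

## 3. DISPLACEMENT STRUCTURE AND SPARSIFICATION

### 3.1. Regular Matrices

Our vectors consist of several *channels*. A channel of length $m$ is identified with a polynomial in $\lambda$ modulo $\lambda^m$. Let $Z$ multiply every channel by $\lambda$, and put $F=\rho Z$. The displacement of a matrix $C$ is

$$
\nabla C=C-FCF^T,\qquad\text{so that}\qquad C=\sum_{k\ge0}F^k(\nabla C)(F^T)^k .
$$

The rank of $\nabla C$ is the displacement rank of $C$.

**Definition 2 (Regular Matrix).** A positive definite matrix $C$ is *regular* if $\nabla C\succeq0$.

Equivalently, $C^{-1/2}FC^{1/2}$ is a contraction, or

$$
F^TC^{-1}F\preceq C^{-1}. \tag{6}
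$$

Dividing entry $k$ of every channel by $\rho^k$ turns $F$ into $Z$. We may therefore use the following standard facts [5, 12].

**(F1)** Suppose that matrices on $c$ channels of length at most $m$ are stored by rank-$\alpha$ factorizations of their displacements. In the rescaled coordinates, sums, products, contiguous blocks and inverses of positive definite matrices have displacement rank $O(\alpha+c)$. Their shortest such factorizations, and their products with vectors, can be computed in $(\alpha+c)^2cm$ operations, up to logarithmic factors. Inversion uses the Morf–Bitmead–Anderson algorithm.

**(F2)** The displacement rank of a covariance does not increase under congruence by a matrix commuting with $F$, deletion of trailing entries of channels, or conditioning on leading entries of channels.

### 3.2. The Sparsification Theorem

**Theorem 3 (Displacement Sparsification).** *Let $0<\rho\le1$, and let $C$ be regular on $c\le4$ channels of length at most $m$. Put*

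$$
\Gamma=1+\log\operatorname{cond}(C)+\log m+m\log(1/\rho).
$$

*For $\eta,\delta\in(0,\frac12)$ there is $r=O\big(\Gamma\eta^{-2}\log^2(m\Gamma/\eta\delta)\big)$ with the following property. If $g_1,\dots,g_r$ are independent $N(0,\nabla C)$ vectors and*

$$
\nabla C'=\frac1r\sum_{l=1}^r g_lg_l^T,
$$

*then $(1-\eta)C\preceq C'\preceq(1+\eta)C$ with probability at least $1-\delta$.*

Note that $r$ does not depend on the rank of $\nabla C$.

**Proof.** Put $A=C^{-1/2}FC^{1/2}$ and $D=(I-AA^T)^{1/2}$. Then $A$ is a contraction with $A^m=0$. The matrix $C^{-1/2}C'C^{-1/2}$ is an average of $r$ independent copies of $XX^T$, where

$$
X=[\,D\xi,\ AD\xi,\ \dots,\ A^{m-1}D\xi\,],\qquad\xi\sim N(0,I).
$$

By telescoping, $\mathbb EXX^T=I$. The main point is to show that

$$
\|\mathbb EX^TX\|=O(\Gamma). \tag{7}
$$

*Step 1: a Hankel operator.* Identify $w\in\mathbb R^m$ with a polynomial. Then $w^T(\mathbb EX^TX)w=\|w(A)D\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. With $D_*=(I-A^TA)^{1/2}$, telescoping gives $\|Y\|_F^2=\sum_j\|D_*A^jY\|_F^2$ for every matrix $Y$. Hence

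$$
\|w(A)D\|_F=\|\mathcal Hw\|,\qquad\mathcal H=[D_*A^{j+k}D]_{j,k\ge0}.
$$

This is a Hankel operator from scalar sequences to sequences with values in a Hilbert space. For such operators, [13, Theorem 1.1] states that

$$
\|\mathcal H\|^2\le4e\sup_{|a|<1}\|\mathcal Hk_a\|^2,\qquad k_a(\lambda)=\frac{(1-|a|^2)^{1/2}}{1-\bar a\lambda}.
$$

By continuity we may assume $a\ne0$.

*Step 2: a determinant bound.* Let $B=(A-aI)(I-\bar aA)^{-1}$. Direct multiplication gives

$$
I-BB^*=k_a(A)\,D^2\,k_a(A)^* .
$$

Thus $B$ is a contraction and $\|\mathcal Hk_a\|^2=\operatorname{tr}(I-BB^*)$. Let $h$ be the order of $B$, and list singular values in decreasing order. Since $1-t\le-\log t$,

$$
\operatorname{tr}(I-BB^*)\le c-2\log\prod_{j\le h-c}\sigma_j(B). \tag{8}
$$

The matrix $B$ is similar, through $C^{1/2}$, to $B_0=(F-aI)(I-\bar aF)^{-1}$, and $|\det B|=|a|^h$. Therefore

$$
\prod_{j\le h-c}\sigma_j(B)=|a|^h\prod_{j\le c}\sigma_j(B^{-1})\ge\operatorname{cond}(C)^{-c/2}\,|a|^h\prod_{j\le c}\sigma_j(B_0^{-1}).
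$$

The last product is at least the product of the norms of the $c$ diagonal blocks of

$$
B_0^{-1}=-a^{-1}I-(1-|a|^2)\sum_{j\ge1}a^{-j-1}F^j .
$$

Consider a block of order $l$. Its diagonal and corner entries show that its norm, multiplied by $|a|^l$, is at least

$$
\max\{|a|^{l-1},\ (1-|a|^2)\rho^{l-1}\}\ge\rho^m/(2m).
$$

Here the first term suffices if $1-|a|^2\le1/(2m)$, and the second suffices otherwise. Substituting in (8),

$$
\|\mathcal Hk_a\|^2\le c\big(1+\log\operatorname{cond}(C)+2\log(2m)+2m\log(1/\rho)\big).
$$

This proves (7).

*Step 3: concentration.* For a Gaussian matrix series $X$, [14, Theorem 1.5] gives

$$
\Pr(\|X\|^2>t)\le(h+m)e^{-t/(2\nu)},\qquad \nu=\max(\|\mathbb EXX^T\|,\|\mathbb EX^TX\|).
$$

Here $\nu=O(\Gamma)$. Take $t$ to be a sufficiently large multiple of $\Gamma\log(m\Gamma/\eta\delta)$, and put $Y=XX^T\mathbf 1\{\|X\|^2\le t\}$. Integrating the tail bound gives $\|\mathbb EY-I\|\le\eta/3$.

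Since $0\preceq Y\preceq tI$, the matrix Chernoff bound [14, Theorem 1.1] applies. An average of $r=O(t\eta^{-2}\log(m/\delta))$ copies of $Y$ has all its eigenvalues in $[1-\eta,1+\eta]$, except with probability $\delta/2$. By the choice of $t$, the probability that any copy is truncated is also at most $\delta/2$. ∎

### 3.3. Rounding

From now on $\rho$ is as in (2), channel lengths are $O(n\log\kappa)$, and

$$
\eta=\varepsilon/(K\log\kappa)
$$

for a sufficiently large absolute constant $K$. A *rounding* of $C$ is a matrix $\tilde C$ with

$$
e^{-\eta}C\preceq\tilde C\preceq C .
$$

We will need to round the covariance generated by drift over a block of inputs $u_0,\dots,u_{h-1}$. Let $z_0,\dots,z_h$ be a vector random walk whose increments have independent entries of variances $q\pi_k$. For $1\le h\le m$, define the *drift pair*

$$
\varphi=\sum_{j<h}u_j\lambda^j(z_j-z_0)+\omega,\qquad\psi=z_h-z_0\pmod{\lambda^m}. \tag{9}
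$$

Here $\omega$ is an independent regularizing noise, with independent entries of variances $\zeta\rho^{2k}$ and $0<\zeta\le1$.

**Lemma 1 (Fast Rounding).** *Let $C$ act on at most four channels of length at most $m$, with $\log\operatorname{cond}(C)=\tilde O(1)$. In each of the following cases one can compute a regular rounding of displacement rank $\tilde O(\eta^{-2})$, with failure probability at most any prescribed fixed power of $1/\kappa$.*

*(a) $C$ is regular and has displacement rank $\alpha$. The cost is $\tilde O((\alpha+\eta^{-2})^2m)$.*

*(b) $C$ is regular and diagonal. The rounding is diagonal, and the cost is $\tilde O(m/\eta)$.*

*(c) $C$ is the covariance of (9). The cost is $\tilde O(m\eta^{-3})$. The hypothesis on $\operatorname{cond}(C)$ holds whenever $\log(1/\zeta)=\tilde O(1)$.*

**Proof.** (a) Factor $\nabla C=GG^T$, apply Theorem 3 with accuracy $\eta/3$, and divide by $1+\eta/3$. Here $\Gamma=\tilde O(1)$.

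(b) If $a_k$ is the diagonal of a channel, then $a_k\rho^{-2k}$ is nondecreasing. Round it down to an integer power of $e^\eta$. The result has $\tilde O(1/\eta)$ upward jumps, and these, with the first entry, are the only nonzero entries of the displacement.

(c) Let $t_0=0,t_1,\dots,t_h$ be a scalar Gaussian random walk with step variance $q$. Let $\Xi$ be the covariance of $(\sum_{j<h}u_jt_j\lambda^j,\ t_h)$. The taps drift independently, so

$$
C=\sum_{k<m}\pi_kZ^k\Xi(Z^T)^k+\operatorname{Cov}(\omega,0).
$$

Replace $\pi_k$ by $\tilde\pi_k$ as in (b), with accuracy $\eta/2$, and put $\tilde\pi_{-1}=0$. The displacement becomes

$$
\sum_k(\tilde\pi_k-\rho^2\tilde\pi_{k-1})Z^k\Xi(Z^T)^k+\zeta e_0e_0^T .
$$

The coefficients are nonnegative, and only $\tilde O(1/\eta)$ of them are nonzero. A Gaussian vector with this covariance is obtained from that many scalar walks, in $\tilde O(m/\eta)$ operations. Apply Theorem 3 and rescale as in (a), with accuracy $\eta/2$.

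Finally, $\|C\|\le\kappa^{O(1)}$, $\operatorname{Cov}(\psi)\succeq\kappa^{-O(1)}I$, and $\operatorname{Cov}(\varphi\mid\psi)\succeq\zeta\kappa^{-O(1)}I$. Hence $\operatorname{cond}(C)\le\kappa^{O(1)}/\zeta$. ∎

## 4. THE FAST ALGORITHM

We use the usual correspondence between Gaussian models and least squares. A Gaussian vector with mean $\bar\sigma$ and covariance $C$ has energy $(\sigma-\bar\sigma)^TC^{-1}(\sigma-\bar\sigma)$. This is the least energy of the underlying disturbances that produce $\sigma$. Marginalizing corresponds to minimizing, and conditioning to fixing variables.

For a function $V(\sigma)=V_{\min}+(\sigma-\bar\sigma)^TC^{-1}(\sigma-\bar\sigma)$ with $V_{\min}\ge0$, we call $C$ its covariance. Rounding $C$, while keeping $V_{\min}$ and $\bar\sigma$, gives a function with

$$
V\le\tilde V\le e^\eta V. \tag{10}
$$

The constants $V_{\min}$ are needed only in the analysis.

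### 4.1. Division into Frames

Index the weights by the time at which an input enters the filter:

$$
z_j(k)=x_{j+k}(k).
$$

The signal is then the power series $\sum_ju_j\lambda^jz_j(\lambda)$. The entries of $z_0$ are independent, with variances $(\mu+qk)\pi_k$, so its covariance is regular. The increments of $z_j$ are independent of $z_0$ and of each other, with variances $q\pi_k$.

Let $N$ be a power of two of order $n\log\kappa$, with a sufficiently large implied constant. Frame $f$ consists of the times $fN,\dots,(f+1)N-1$. For a vector of length $2N$, write head and tail for its two halves. Working modulo $\lambda^{2N}$, put

$$
z^f=z_{fN},\qquad U_f=\sum_{j<N}u_{fN+j}\lambda^j,\qquad o^f=U_fz^f+\varphi^f .
$$

Here $(\varphi^f,\psi^f)$ is the drift pair of frame $f$, with regularizing noise $\omega^f$ and $\zeta=\kappa^{-18}$.

We define a *working model* as follows.

- The signal in frame $f$ is $\operatorname{head}o^f+\operatorname{tail}o^{f-1}$, where $o^{-1}=0$.
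- The noise in frame $f$ is $\operatorname{head}v^f+\operatorname{tail}v^{f-1}$. The entries of the vectors $v^f$ are independent. Entry $k$ of each head has variance $1-\rho^{2k+1}$, and entry $k$ of each tail has variance $\rho^{2k+1}$.

The total noise is still white with unit variance. Let $d^f$ be the data in frame $f$, and put $b^f=\operatorname{tail}(o^{f-1}+v^{f-1})$. The state $\sigma^f=(b^f,z^f)$ satisfies

$$
(d^f,b^{f+1})=(b^f,0)+U_fz^f+\varphi^f+v^f,\qquad z^{f+1}=z^f+\psi^f. \tag{11}
$$

The working signal differs from the true one only by the noises $\omega^f$ and by contributions of taps beyond $N$. By (2), the variances of these differences sum to at most $\kappa^{-16}$ over the horizon. The difference, as an operator on disturbances, therefore has norm at most $\tau=\kappa^{-8}$.

Absorbing the difference in the measurement noise converts a disturbance in either model into one in the other model with the same data. The energy grows by a factor of at most $(1+\tau)^2$. By (3), the working variances $p_i^\circ$ satisfy

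$$
\sqrt{p_i^\circ}\le(1+\tau)\sqrt{p_i}+\tau .
$$

Since $\tau\sqrt\kappa\le\varepsilon/1000$, the triangle inequality reduces (4) to the following statement about the working model, whose total disturbance energy we denote by $E$:

$$
\sum_{j<i}\frac{(d_j-\hat s_j)^2}{1+p_j^\circ}+\frac{(s_i-\hat s_i)^2}{p_i^\circ}\le(1+\varepsilon/2)E. \tag{12}
$$

Using the total energy loses nothing, because disturbances that do not affect the left side can be set to zero.

### 4.2. Prediction within a Frame

A *window problem* of length $m$ consists of a Gaussian prior on $(b,z_0)\in\mathbb R^m\times\mathbb R^m$ and the model

$$
s=b+\sum_{j<m}u_j\lambda^jz_j\pmod{\lambda^m},\qquad d=s+v .
$$

The increments of $z_j$ are as before, and $v$ is white with unit variance. Let $E_i^w$ be the sum of the prior energy, the energy of the increments, and $\sum_{j<i}v_j^2$. Let $p_j^w$ be the Kalman error variances of this problem.

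**Lemma 2 (Delay-Free Prediction).** *Let $m\le N$ be a power of two. Suppose that the prior covariance has displacement rank $\tilde O(\eta^{-2})$ and eigenvalues between known bounds $\kappa^{\pm O(1)}$. Then causal predictions, affine in the data, can be computed with $\tilde O(m\eta^{-4})$ operations, $\tilde O(m\eta^{-2})$ storage and $O(m)$ roundings. If the roundings succeed, then for all disturbances and all $i\le m$,*

$$
\sum_{j<i}\frac{(d_j-\hat s_j)^2}{1+p_j^w}+\frac{(s_i-\hat s_i)^2}{p_i^w}\le e^{2\eta\log_2m}E_i^w. \tag{13}
$$

*For $i=m$ the last term on the left is omitted.*

**Proof.** *The algorithm.* For $m=1$, use the prior mean of $b(0)+u_0z_0(0)$. For $m=2h$, the first half is a window problem whose prior is the marginal on the first $h$ entries of each channel. Solve it recursively.

After the first half has been observed, put $U=\sum_{j<h}u_j\lambda^j$ and consider

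$$
Y=\big(b+Uz_0+\varphi+(v_0,\dots,v_{h-1},0,\dots,0),\ \ z_0+\psi\big),
$$

where $(\varphi,\psi)$ is the drift pair without $\omega$. The first $h$ entries of $Y$ are the observed data. Let $b'$ be the next $h$ entries, and let $z'$ be the first $h$ entries of the second channel. The second half is a window problem with initial state $(b',z')$.

The covariance $\Sigma$ of $Y$ is the sum of three terms:

- the prior covariance, transformed by a matrix that commutes with $F$ and has norm and inverse norm $\kappa^{O(1)}$;
- the drift covariance;
- the noise covariance.

Add a regularizing noise with $\zeta\le\eta\lambda_{\min}(\Sigma)$ to the second term, and round it by Lemma 1(c). Round the nonzero block of the third term by Lemma 1(b). Multiplying the new sum by $e^{-\eta}$ gives

$$
e^{-2\eta}\Sigma\preceq\tilde\Sigma\preceq\Sigma .
$$

Keep the mean of $Y$, use the covariance $\tilde\Sigma$, and condition on the observed data. Solve the second half recursively with the resulting prior for $(b',z')$.

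*The inequality.* The case $i=m$ follows from $i=m-1$, because $(e+v)^2/(1+p)\le e^2/p+v^2$. For $m=1$, (13) is the Cauchy–Schwarz inequality. For $m=2h$ and $i<h$, it follows from the induction hypothesis.

Let $i\ge h$, and put $\theta=e^{2\eta\log_2h}$. Let $J$ and $\tilde J$ be the energies of the first-half data under $\Sigma$ and $\tilde\Sigma$. Minimize (13) for the first half over the disturbances that reproduce these data. This bounds the first $h$ terms of the sum by $\theta J\le\theta\tilde J$.

Conditional covariances are monotone in the joint covariance. The Kalman variances of the second recursive problem are therefore at most the corresponding $p_j^w$. Hence the remaining terms are at most $\theta(Q+R)$. Here $Q$ is the energy of $(b',z')$ under its new prior, and $R$ is the energy of the second-half increments and noise.

Finally, $\tilde J+Q$ is the joint energy of the first-half data and $(b',z')$ under $\tilde\Sigma$. It is at most $e^{2\eta}$ times their energy under $\Sigma$, which is at most $E_i^w-R$. This proves (13).

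*The cost.* By (F2), each level of recursion adds $\tilde O(\eta^{-2})$ to the displacement rank. Each level changes the eigenvalue bounds by a factor $\kappa^{O(1)}$. There are $O(\log\kappa)$ levels, so all ranks are $\tilde O(\eta^{-2})$ and all logarithms of eigenvalues are $\tilde O(1)$. By (F1) and Lemma 1, a subproblem of length $m$ costs $\tilde O(m\eta^{-4})$ in addition to its two recursive calls. Only one subproblem per level is stored at a time. ∎

### 4.3. Compression of the Past

The displacement rank would grow without bound if we simply carried the posterior from frame to frame. Rounding it after every frame would instead accumulate one error per frame. We therefore summarize dyadic runs of frames, so that each frame takes part in only $O(\log T)$ roundings.

For a completed frame $f$, round the covariance of $(\varphi^f,\psi^f)$ by Lemma 1(c). Round the covariance of $\operatorname{head}v^f$ by Lemma 1(b). The covariance of $\operatorname{tail}v^f$ already has displacement rank one.

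We also give $\sigma^f$ a weak auxiliary prior. It has mean zero and independent entries, with variances $\Lambda\rho^k$ for $b^f(k)$ and $\Lambda$ for $z^f(k)$, rounded by Lemma 1(b). By (2), the actual variances of $\rho^{-k/2}b^f(k)$ and $z^f(k)$ are at most a fixed power of $\kappa N$. We may thus take $\Lambda$ to be a fixed power of $\kappa N$ such that

$$
\text{the auxiliary energies of all frames sum to at most }\eta E. \tag{14}
$$

If the constant in the choice of $N$ is large enough, then also

$$
\Lambda\rho^{N-1}\le1/n\le\rho^{-1}-1. \tag{15}
$$

Let $V_f(\sigma^f,\sigma^{f+1})$ be the minimum, subject to (11), of the sum of the rounded drift energy, the rounded energy of $v^f$, and the auxiliary energy of $\sigma^f$.

**Lemma 3 (Regularity of a Frame).** *The covariance of $V_f$ is regular on four channels, has eigenvalues between $\kappa^{\pm O(1)}$, and has displacement rank $\tilde O(\eta^{-2})$. It and the minimizer of $V_f$ can be computed in $\tilde O(N\eta^{-4})$ operations.*

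**Proof.** Give $\sigma^f$ its auxiliary prior. By (11), $(d^f,\sigma^{f+1})$ is a linear function of $\sigma^f$, of norm $\kappa^{O(1)}$, plus an independent vector whose covariance has eigenvalues between $\kappa^{\pm O(1)}$. Up to a constant, $V_f$ is the energy of $(\sigma^f,\sigma^{f+1})$ conditional on $d^f$. The eigenvalue bounds follow, and (F1) gives the rank and the cost.

For regularity we check (6). We may set $d^f=0$, since the covariance does not depend on the data. Take any solution of (11), and drop the superscripts. Apply $Z$ to every variable, and add $b(N-1)$ to entry $N$ of the shifted noise. This again solves (11), because

$$
Z(0,b')=(0,Zb'),\qquad Z(b,0)=(Zb,0)+b(N-1)e_N .
$$

The covariances of the drift pair, of the auxiliary prior, and of each half of the noise are regular. So every energy term grows by a factor of at most $\rho^{-2}$, with the possible exception of noise entry $N$.

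That entry becomes $v(N-1)+b(N-1)$, and its variance is $\rho$. The old energy terms of these two summands have not yet been used. Their variances satisfy $\chi\le1$ and $\chi'\le\Lambda\rho^{N-1}$. By Cauchy–Schwarz and (15),

$$
\frac{(v(N-1)+b(N-1))^2}{\rho}\le\frac{\chi+\chi'}{\rho}\Big(\frac{v(N-1)^2}{\chi}+\frac{b(N-1)^2}{\chi'}\Big),\qquad\frac{\chi+\chi'}{\rho}\le\rho^{-2}.
$$

Thus $V_f(Z\sigma,Z\sigma')\le\rho^{-2}V_f(\sigma,\sigma')$, which is (6). ∎

To *merge* the functions $V'$ and $V''$ of two adjacent runs of frames, form

$$
V(\sigma,\sigma'')=\min_{\sigma'}\big[V'(\sigma,\sigma')+V''(\sigma',\sigma'')\big]
$$

and round it by Lemma 1(a).

This is legitimate because the covariance of $V$ is regular. Indeed, with zero data, if $\sigma'$ is the minimizer for $(\sigma,\sigma'')$, then $F\sigma'$ is a candidate for $(F\sigma,F\sigma'')$ of no greater cost.

A merge preserves a common lower bound on the eigenvalues of the inverse covariances. It multiplies a common upper bound by at most $2e^\eta$. Through $\log_2T$ levels of merging, all eigenvalues therefore remain between $\kappa^{\pm O(1)}$. Every merge resets the displacement rank to $\tilde O(\eta^{-2})$ and costs $\tilde O(N\eta^{-4})$.

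### 4.4. The Complete Predictor

Initially, round the diagonal covariance of $z^0$, and let $V_{\rm in}$ be the resulting prior energy of $\sigma^0$. At the start of frame $g$, do the following.

1. If $g\ge1$, round the covariances of $(\varphi^{g-1},\psi^{g-1})$ and $\operatorname{head}v^{g-1}$.
2. If $g\ge2$, form $V_{g-2}$ from the roundings already made for that frame, and store it as a run of length one. While two stored runs have equal length, merge them.
3. If $g\ge1$, add $V_{\rm in}$ and the stored functions, and minimize over all states except $\sigma^{g-1}$. Regard the result as a Gaussian prior for $\sigma^{g-1}$.
4. Using this prior, the roundings of step 1, and (11), compute the distribution of
$$
\big(\operatorname{tail}o^{g-1}+\operatorname{head}\omega^g,\ \ \operatorname{head}z^g\big)
$$
conditional on $d^{g-1}$. For $g=0$, use the initial prior without conditioning.
5. Apply Lemma 2 to frame $g$ with this distribution as its prior.

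Note that compression lags by one frame. Measurement noise is thus never rounded before it has been observed, which is why the error in (4) is relative to $p_i$ and not to $1+p_i$.

**Proof of Theorem 1.** *The cost.* There are $O(\log T)$ stored runs, and on average at most one merge per frame. Step 3 inverts one matrix with $O(\log T)$ channels and displacement rank $\tilde O(\eta^{-2})$. The prior of step 4 satisfies the hypotheses of Lemma 2, by (F1) and the eigenvalue argument of Lemma 3. Each frame therefore costs $\tilde O(N\eta^{-4})$ amortized operations, and the storage is $\tilde O(N\eta^{-2})$.

All covariances depend only on the input and the random numbers, so the predictor is linear in the data. There are $O(T+N)$ roundings. By Lemma 1 and a union bound, they all succeed with probability at least $1-1/\kappa$. Assume that they do. It remains to prove (12).

*Modified energies.* Fix the data. Let $E^{(g)}$ be the sum of $E$ and the following nonnegative terms, taken over the operations performed up to step 2 of frame $g$:

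- the increases in energy caused by rounding the initial, drift and noise covariances;
- the auxiliary energies;
- the difference $\tilde V-V$ at each merge, evaluated at the two end states of its run.

Roundings made inside Lemma 2 are not included. By induction on the merges, each stored function is the minimum of all the terms belonging to its run, given its data and its end states.

By (10), a merge therefore increases the total of the terms belonging to its run by a factor of at most $e^\eta$. Runs at the same level are disjoint. With (14), every disturbance that reproduces the data before frame $g$ satisfies

$$
E\le E^{(g)}\le e^{\eta(2+\log_2T)}E. \tag{16}
$$

Since terms are only added, $E^{(g)}\le E^{(g+1)}$.

*The window problems.* Let $J_g(i)$ be the minimum of $E^{(g)}$ over the disturbances that reproduce $d_0,\dots,d_{i-1}$. Steps 3 and 4 minimize $E^{(g)}$ exactly over the past. The increments and the measurement noise in frame $g$ still have their original energies.

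Consequently, the energy of a window disturbance in step 5 is the least value of $E^{(g)}-J_g(gN)$ among the working disturbances that produce it and reproduce the earlier data. Taking zero data and using (3) and $E^{(g)}\ge E$, we see that the window variances are at most the corresponding $p_j^\circ$.

*Summation.* Put $\theta=e^{2\eta\log_2N}$. For a completed frame $f$, minimize (13) over the disturbances that reproduce its data. This gives

$$
\begin{aligned}
\sum_{j\in\text{frame }f}\frac{(d_j-\hat s_j)^2}{1+p_j^\circ}
&\le\theta\,\big[J_f((f+1)N)-J_f(fN)\big]\\
&\le\theta\,\big[J_{f+1}((f+1)N)-J_f(fN)\big].
\end{aligned}
$$

If $i$ lies in frame $g$, these bounds telescope to $\theta J_g(gN)$. By (13), the terms of (12) from frame $g$ total at most $\theta[E^{(g)}-J_g(gN)]$. By (16), the left side of (12) is therefore at most

$$
\theta E^{(g)}\le e^{\eta(2+\log_2T+2\log_2N)}E\le(1+\varepsilon/2)E,
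$$

provided that $K$ is large enough. ∎

Note that each rounding draws fresh random numbers after its matrix has been determined. Inequality (4) thus remains valid, for the realized input, when inputs are chosen in response to earlier predictions.

## 5. CONCLUSION

For profiles satisfying (2), near-optimal robust or least-squares tracking needs neither a dense Riccati recursion nor assumptions on the statistics of the input. Drift destroys low displacement rank, but it preserves the sign of a suitable displacement, and that sign is enough for compression.

The results have limits. The proof does not give near-optimality relative to a profile with an abrupt cutoff, because shifting the last tap then violates (6). The running time is amortized, and the analysis assumes exact arithmetic. The powers of $1/\varepsilon$ and $\log\kappa$ have not been optimized, and we make no claim about speed at practical filter lengths.
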